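\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Route}{Route}
\DeclareMathOperator{\Code}{Code}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Almost-Isometric Embeddings of Graphs into Surfaces by Horizontal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive edge lengths make the vertex set of a finite connected graph a metric space. Liu, Li, and Li recently showed that, for a simple graph with $n$ vertices and $m$ edges and any $\varepsilon>0$, this space embeds with distortion at most $1+\varepsilon$ into a smooth closed orientable surface of genus $m-n+1$ in $\R^3$, under intrinsic distance. Their proof lengthens the edges of a spatial drawing by oscillation and then estimates distances on thin curved tubes. We give a simpler proof in which edge lengths are stored as heights. Vertices and edges become horizontal bars, arranged as the rows and columns of the incidence matrix and joined by vertical necks. This surface does not depend on $\varepsilon$, and its image under $(x,y,z)\mapsto(\delta x,\delta y,z)$ has the required properties for all small $\delta>0$. The argument also gives their stronger theorem on Lipschitz maps in both directions between the metric graph and the surface. A short rounding step then recovers their transfer of multiple-unicast routing and coding costs.
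\end{abstract}

\begin{IEEEkeywords}
Metric embeddings, metric graphs, smooth surfaces, space information flow.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Weighted graphs describe all finite metric spaces, and embedding them into geometric spaces shows which patterns of distances those spaces can hold. For Hilbert space, distortion $O(\log n)$ suffices for $n$ points~\cite{Bourgain}, and this order is needed in general~\cite{LLR}. A smooth surface with its intrinsic distance is a more flexible target, since it may be shaped to suit the graph. Some distortion is still unavoidable: shortest curves on a smooth closed surface do not branch, whereas shortest paths in the star $K_{1,3}$ do.

Liu, Li, and Li~\cite{LLL} proved that arbitrarily little distortion is enough. Given a finite connected simple graph $G=(V,E,c)$ with $n$ vertices and $m$ edges of positive lengths $c_e$, and given $\varepsilon>0$, they find a smooth connected closed orientable surface $M\subset\R^3$ of genus $m-n+1$ and a map $f:V\to M$ with
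\begin{equation}\label{eq:main}
 d_G(u,v)\le d_M(f(u),f(v))\le(1+\varepsilon)\,d_G(u,v),\qquad u,v\in V.
\end{equation}
They deduce this from a pair of Lipschitz maps between $M$ and the whole metric graph, and they use the same pair to compare communication costs on the two spaces.

Their proof first realizes the edge lengths, slightly inflated, as lengths of disjoint oscillating arcs in space. It then thickens the arcs into tubes. A path can gain on the core of a tube by taking the inside of a bend, and further length is lost at the junctions. These errors must be estimated and absorbed by choosing the tube radius small in terms of the curvature of the arcs.

We avoid these errors by measuring length with the coordinate $z$. We build a surface on which each edge $e$ is represented by a route that climbs to height $c_e/2$ and comes back down. Every curve between two vertex locations must then rise and fall by at least their graph distance in total. Compressing the two horizontal directions leaves this lower bound intact and makes all horizontal travel as cheap as we like.

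The theorems below are those of~\cite{LLL}, with the same hypotheses and conclusions. Our contributions are two proofs.
\begin{enumerate}
\item \textbf{The embedding and the two-sided maps.} We prove~\eqref{eq:main}, and the two-sided theorem behind it, from one explicit surface and one linear map. The proof needs no drawing with prescribed arc lengths, no general position argument, no tubular neighborhood theorem, and no bound on curvature or junction diameter. Its only small parameter is the compression factor.
\item \textbf{The transfer of communication costs.} We derive the comparison of multiple-unicast costs by rounding relay positions to vertices. This replaces the lemmas on edge subdivision and path contraction used in~\cite{LLL}.
\end{enumerate}
We do not revisit the upper bound on coding advantage in terms of genus~\cite[Theorem~IV.5]{LLL}, which is independent of the embedding.

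Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. The results are stated in Section~\ref{sec:results} and the method is outlined in Section~\ref{sec:overview}. Sections~\ref{sec:surface} and~\ref{sec:maps} contain the whole proof of the embedding theorem. Section~\ref{sec:cost} treats costs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Metric Embeddings into Smooth Surfaces}

Cassorla~\cite{Cassorla} showed that compact length spaces are Gromov--Hausdorff limits of surfaces in $\R^3$; see~\cite{ACC} for an extension to metric pairs. As noted in~\cite{LLL}, this gives~\eqref{eq:main} after rescaling, but the statement supplies neither the genus nor a nonexpansive map back to the graph. One could also construct an abstract Riemannian surface and place it in $\R^3$ by smoothing a Nash--Kuiper embedding~\cite{Nash,Kuiper}, at the price of invoking a much deeper theorem. Kisfaludi-Bak and Theocharous~\cite{KT} realize finite metrics with distortion $1+\varepsilon$ in a different target, the free space among disjoint convex obstacles in $\R^3$.

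The closest work is~\cite{LLL}. We keep its formulation in terms of two maps. We also keep its plan of defining one map by collapsing pieces of the surface and the other by tracing a curve for each edge. The surface and the way lengths are controlled are different.

\subsection{Reeb Graphs}

The Reeb graph of a function is obtained by collapsing each component of each level set to a point. The problem of realizing a given graph in this way goes back to Sharko and to Masumoto and Saeki; see Michalak~\cite{Michalak}. Saeki~\cite[Theorem~5.3]{Saeki} glues vertex pieces, on which the function is constant, to edge pieces, along which it is monotone. Gelbukh~\cite{Gelbukh} realizes graphs by height functions of surfaces embedded in $\R^3$. Measuring length in a Reeb graph by the variation of the function is also an established idea, used for distance functions in~\cite{ChazalSun,MOW}. Our projection to the graph is modeled on these constructions, although we use none of their results. The row-and-column arrangement is the familiar crossbar layout of a bipartite graph.

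\subsection{Space Information Flow}

In space information flow~\cite{XLWH}, a network designer may put relays anywhere in a metric space and pays for bandwidth times distance. The comparison between graphs and surfaces in this model is due to~\cite{LLL}. Our proof of it uses rounding at a uniformly random threshold, a standard device for cut problems~\cite{BTV}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metric Graphs}

Throughout, $G=(V,E,c)$ is a finite connected undirected simple graph with $n$ vertices, $m$ edges, and lengths $c_e>0$. The metric graph $|G|$ is the space in which each edge $e$ is an interval of length $c_e$, and $d_G$ is its path metric. An \emph{incidence} is a pair $(v,e)$ with $v$ an endpoint of $e$, so there are $2m$ incidences. We write $\Lip(F)$ for the Lipschitz constant of a map $F$.

\subsection{Smooth Surfaces}

Smooth means $C^\infty$, and a closed surface is compact and has no boundary. We use two textbook facts~\cite{Hirsch}: a smooth closed surface embedded in $\R^3$ is orientable, and a connected closed orientable surface of genus $g$ has Euler characteristic $2-2g$.

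All curves are piecewise smooth. The \emph{length} and the \emph{vertical length} of a curve $\gamma(t)=(x(t),y(t),z(t))$ are
\[
 L(\gamma)=\int\|\gamma'(t)\|\,dt,\qquad L_z(\gamma)=\int|z'(t)|\,dt.
\]
On a connected surface $M\subset\R^3$, the distance $d_M(a,b)$ is the infimum of $L(\gamma)$ over curves in $M$ from $a$ to $b$.

\subsection{Space Information Flow}

These definitions follow~\cite{LLL} and are needed only for Theorem~\ref{thm:cost}. A demand family $\mathcal D$ in a metric space $X$ is a finite list of independent messages, each with a source in $X$, a different destination in $X$, and a positive rate. A \emph{scheme} is a finite directed network, with link bandwidths and local operations at the nodes, that delivers all messages at these rates without error. Terminal nodes sit at their prescribed points. Other nodes may sit anywhere in $X$, and several nodes may share a point. Each link costs its bandwidth times the distance between its ends.

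The infimum of the total cost is $\Route_X(\mathcal D)$ when nodes may only split and forward flows, and $\Code_X(\mathcal D)$ when they may also code. For $\Route_G$ and $\Code_G$, the nodes are the vertices of $G$, and an edge $e$ costs $c_e$ per unit of bandwidth in either direction. The coding advantage is $\Adv=\Route/\Code$ when the denominator is positive. For an injective map $f$, the family $f\mathcal D$ has the same rates as $\mathcal D$ and has its terminals moved by $f$.

\section{Main Results}\label{sec:results}

\subsection{Almost-Isometric Embeddings}

\begin{theorem}[Almost-isometric embedding; {\cite[Theorem~IV.1]{LLL}}]\label{thm:embedding}
Let $G$ be a finite connected simple graph with $n$ vertices and $m$ edges of positive length, and let $\varepsilon>0$. Then some smooth connected closed orientable surface $M\subset\R^3$ of genus $m-n+1$ admits an injection $f:V\to M$ satisfying~\eqref{eq:main}.
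\end{theorem}

\begin{corollary}[Finite metric spaces; {\cite[Corollary~IV.2]{LLL}}]
For $\varepsilon>0$, any metric space with $n\ge2$ points embeds into a smooth connected closed orientable surface in $\R^3$ of genus $(n-1)(n-2)/2$ so that each distance is multiplied by a factor in $[1,1+\varepsilon]$.
\end{corollary}

\begin{proof}
Join every two points by an edge whose length is their distance. By the triangle inequality, the path metric of this graph is the given metric. Use Theorem~\ref{thm:embedding} with $m=\binom n2$.
\end{proof}

\subsection{Two-Sided Maps and Cost Transfer}

We obtain Theorem~\ref{thm:embedding} from the following stronger statement, which controls every point of the surface.

\begin{theorem}[Two-sided maps; {\cite[Theorem~VII.5]{LLL}}]\label{thm:maps}
For $G$ and $\varepsilon$ as in Theorem~\ref{thm:embedding}, there are a smooth connected closed orientable surface $M\subset\R^3$ of genus $m-n+1$ and maps $\iota:|G|\to M$ and $\pi:M\to|G|$ with
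\[
 \Lip(\iota)\le1+\varepsilon,\qquad \Lip(\pi)\le1,\qquad \pi(\iota(v))=v\quad(v\in V).
\]
\end{theorem}

\begin{theorem}[Cost transfer; {\cite[Theorem~IV.3]{LLL}}]\label{thm:cost}
Take $M$ and $\iota$ from Theorem~\ref{thm:maps} and put $f=\iota|_V$. Every finite multiple-unicast demand family $\mathcal D$ on $V$ satisfies
\begin{align*}
 \Route_G(\mathcal D)&\le\Route_M(f\mathcal D)\le(1+\varepsilon)\Route_G(\mathcal D),\\
 \Code_G(\mathcal D)&\le\Code_M(f\mathcal D)\le(1+\varepsilon)\Code_G(\mathcal D).
\end{align*}
If $\Code_G(\mathcal D)>0$, then $\Adv_M(f\mathcal D)$ lies between $\Adv_G(\mathcal D)/(1+\varepsilon)$ and $(1+\varepsilon)\Adv_G(\mathcal D)$.
\end{theorem}

\section{Proof Overview}\label{sec:overview}

Draw the incidence matrix of $G$ in the plane $z=0$, with a row for each vertex and a column for each edge. Along the row of $v$, place a rounded bar whose flat top is at height $0$. Above the column of $e$, place a rounded bar whose flat bottom is at height $c_e/2$. For each incidence $(v,e)$, join the two bars by a vertical neck where the row and column cross. This gives a surface $S$, shown in Fig.~\ref{fig:surface}.

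On $S$, height identifies the level circles of a neck with the points of half an edge. Hence the vertical length of a curve is at least the graph distance it covers. Conversely, the flat faces can be crossed without changing height, so each edge $e$ can be followed with vertical length exactly $c_e$. Horizontal compression makes the lengths of these $m$ curves approach their vertical lengths, and it changes the vertical length of no curve.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=.8,font=\small]
 \foreach \i in {1,2,3}{\draw[fill=gray!20] (0,\i-.25) rectangle (4,\i+.25);}
 \foreach \j in {1,2,3}{\draw (\j-.25,0) rectangle (\j+.25,4);}
 \foreach \j/\i in {1/1,1/2,2/2,2/3,3/1,3/3}{\fill (\j,\i) circle (.125);}
 \node[left] at (0,1) {$R_u$}; \node[left] at (0,3) {$R_v$};
 \node[above] at (3,4) {$R_e$};
 \begin{scope}[xshift=7cm,yshift=.9cm]
  \draw[rounded corners=3pt] (0,-.8)--(1.2,-.8)--(1.2,0)--(.75,0)--(.75,2.2)
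   --(3.65,2.2)--(3.65,0)--(3.2,0)--(3.2,-.8)--(4.4,-.8)--(4.4,0)--(3.95,0)
   --(3.95,2.2)--(5,2.2)--(5,3)--(-.6,3)--(-.6,2.2)--(.45,2.2)--(.45,0)--(0,0)--cycle;
  \draw[rounded corners=3pt] (1.6,-.8) rectangle (2.8,0);
  \node at (.6,-.4) {$P_u$}; \node at (3.8,-.4) {$P_v$}; \node at (2.2,2.6) {$P_e$};
  \node[right] at (5.2,0) {$z=0$}; \node[right] at (5.2,2.2) {$z=c_e/2$};
 \end{scope}
\end{tikzpicture}
\caption{The surface $S$ for a triangle. Left: the layout from above, with a dot for each neck. Right: a schematic vertical section along the column of $e=\{u,v\}$.}
\label{fig:surface}
\end{figure}

\section{A Surface with Prescribed Heights}\label{sec:surface}

Assume $m\ge1$. Number the vertices by $y_v\in\{1,\dots,n\}$ and the edges by $x_e\in\{1,\dots,m\}$, and set
\[
 R_v=[0,m+1]\times[y_v-\tfrac14,y_v+\tfrac14],\qquad
 R_e=[x_e-\tfrac14,x_e+\tfrac14]\times[0,n+1].
\]
For each incidence $(v,e)$, let $D_{ve}\subset R_v\cap R_e$ be the open disk of radius $1/8$ centered at $(x_e,y_v)$.

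\emph{Bars.} Take smoothly rounded boxes, whose boundaries $B_v$ and $B_e$ are embedded spheres with
\begin{equation}\label{eq:bars}
\begin{aligned}
 R_v\times\{0\}&\subset B_v\subset\{|y-y_v|<\tfrac12,\ z\le0\},\\
 R_e\times\{c_e/2\}&\subset B_e\subset\{|x-x_e|<\tfrac12,\ z\ge c_e/2\}.
\end{aligned}
\end{equation}
For a formula, fix a smooth convex function $\omega\ge0$ with zero set $(-\infty,0]$ and $\omega(1/4)>1$. For the rectangle $[a,b]\times[a',b']$, use
\[
 \omega(a-x)+\omega(x-b)+\omega(a'-y)+\omega(y-b')+(z-z_0)^2=1,
\]
with $z_0=-1$ for $B_v$ and $z_0=c_e/2+1$ for $B_e$. The left side is convex with minimum $0$, so $1$ is a regular value. The level set is therefore the smooth boundary of a compact convex body, and it satisfies~\eqref{eq:bars}.

For every incidence $(v,e)$, remove $D_{ve}\times\{0\}$ from $B_v$ and $D_{ve}\times\{c_e/2\}$ from $B_e$. Call the resulting punctured bars $P_v$ and $P_e$.

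\emph{Necks.} On $[-1,1]$, let $\rho(t)=(1+t^2)/16$, and let $\zeta$ be a smooth nondecreasing function that equals $0$ near $-1$, equals $1$ near $1$, and has $\zeta'(0)>0$. The plane curve $(\rho,\zeta)$ is regular, since $\rho'$ vanishes only at $0$. It is injective, since $\zeta(-t)<\zeta(t)$ for $t>0$. Thus, for each incidence, the surface of revolution
\[
 N_{ve}=\bigl\{\bigl(x_e+\rho(t)\cos\theta,\ y_v+\rho(t)\sin\theta,\ \tfrac{c_e}{2}\zeta(t)\bigr):\ t\in[-1,1],\ \theta\in\R\bigr\}
\]
is a smooth embedded annulus. Its boundary circles are the rims of the two removed disks, and near each rim it coincides with a flat collar of that disk. Its interior lies in $D_{ve}\times[0,c_e/2]$. Height is monotone along each meridian, that is, each curve with $\theta$ fixed.

Let $S$ be the union of the compact \emph{pieces} $P_v$, $P_e$, and $N_{ve}$.

\begin{lemma}[Topology of $S$]\label{lem:surface}
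The set $S$ is a smooth connected closed orientable surface of genus $m-n+1$ embedded in $\R^3$. Distinct pieces are disjoint, except that $N_{ve}$ shares one boundary circle with $P_v$ and the other with $P_e$.
\end{lemma}

\begin{proof}
The bars are pairwise disjoint by~\eqref{eq:bars}, and the cylinders $\overline{D}_{ve}\times[0,c_e/2]$ are pairwise disjoint because their bases are. Again by~\eqref{eq:bars}, such a cylinder meets $B_v$ only in its bottom disk, meets $B_e$ only in its top disk, and misses all other bars. This proves the claim about intersections. Near each shared circle, $S$ coincides with a horizontal plane. So $S$ is a smooth closed embedded surface, and hence orientable. It is connected because $G$ and all the pieces are. Finally, it is made from $n+m$ spheres by removing $4m$ disks and attaching annuli, so $\chi(S)=2(n+m)-4m=2-2(m-n+1)$.
\end{proof}

\section{Horizontal Compression and the Two Maps}\label{sec:maps}

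Define $p:S\to|G|$ by sending $P_v$ to $v$, sending $P_e$ to the midpoint of $e$, and sending a point of $N_{ve}$ at height $z$ to the point of $e$ at arclength $z$ from $v$. These rules agree on the shared circles. For each vertex put $q_v=(0,y_v-\frac18,0)\in P_v$, so that $p(q_v)=v$.

\begin{lemma}[Vertical length and graph distance]\label{lem:vertical}
\leavevmode
\begin{enumerate}
\item[(a)] Every curve $\gamma$ in $S$ from $a$ to $b$ has $L_z(\gamma)\ge d_G(p(a),p(b))$.
\item[(b)] For every edge $e=\{u,v\}$, some curve $\lambda_e$ in $S$ from $q_u$ to $q_v$ has $L_z(\lambda_e)=c_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an incidence $(v,e)$, let $W_{ve}=P_v\cup N_{ve}\cup P_e$. By~\eqref{eq:bars}, $p$ sends a point of $W_{ve}$ at height $z$ to the point of $e$ at arclength $\min\{\max\{z,0\},c_e/2\}$ from $v$. Therefore
\begin{equation}\label{eq:local}
 d_G(p(a'),p(b'))\le|z(a')-z(b')|,\qquad a',b'\in W_{ve}.
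\end{equation}
By Lemma~\ref{lem:surface}, the pieces containing a given point all belong to a single $W_{ve}$. The remaining pieces form a closed set, so this $W_{ve}$ is a neighborhood of the point in $S$. By compactness we can cut $\gamma$ into finitely many arcs, each inside some $W_{ve}$. Apply~\eqref{eq:local} to the ends of each arc and add.

(b) The flat faces $R_u\times\{0\}$, $R_e\times\{c_e/2\}$, and $R_v\times\{0\}$ remain connected when the disks are removed. Go from $q_u$ within the first face to $N_{ue}$, and climb a meridian. Cross the second face to $N_{ve}$, descend a meridian, and go to $q_v$ within the third face. Each meridian has vertical length $c_e/2$, and the other parts are horizontal.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:maps} and~\ref{thm:embedding}]
If $G$ is a single vertex, a round sphere and constant maps suffice. Otherwise take $S$, $p$, and $\lambda_e$ as above, and choose $\delta>0$ with $\delta L(\lambda_e)\le\varepsilon c_e$ for every edge. Put
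\[
 A(x,y,z)=(\delta x,\delta y,z),\qquad M=A(S).
\]
Since $A$ is a linear isomorphism, Lemma~\ref{lem:surface} shows that $M$ is a smooth connected closed orientable surface of genus $m-n+1$. For any curve $\gamma$ in $S$, integrating $|z'|\le\|(\delta x',\delta y',z')\|\le|z'|+\delta\|(x',y')\|$ gives
\begin{equation}\label{eq:squeeze}
 L_z(\gamma)\le L(A\gamma)\le L_z(\gamma)+\delta L(\gamma).
\end{equation}

Let $\pi=p\circ A^{-1}$. Every curve in $M$ has the form $A\gamma$. By the left inequality in~\eqref{eq:squeeze} and Lemma~\ref{lem:vertical}(a), its length is at least the graph distance between the $\pi$-images of its ends. Hence $\Lip(\pi)\le1$.

Let $\iota(v)=Aq_v$, so that $\pi(\iota(v))=v$, and let $\iota$ map each edge $e$ onto $A\lambda_e$ at constant speed. By the right inequality in~\eqref{eq:squeeze} and Lemma~\ref{lem:vertical}(b), $L(A\lambda_e)\le(1+\varepsilon)c_e$. The speed is thus at most $1+\varepsilon$ on every edge. Since $d_G$ is a path metric, $\Lip(\iota)\le1+\varepsilon$. This proves Theorem~\ref{thm:maps}.

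For $f=\iota|_V$, the bound on $\Lip(\iota)$ gives the upper bound in~\eqref{eq:main}. The bound on $\Lip(\pi)$ and the identity $\pi(f(v))=v$ give the lower bound and injectivity. This proves Theorem~\ref{thm:embedding}.
\end{proof}

\begin{remark}[An explicit compression factor]
Only the length of the horizontal projection of $\gamma$ is needed in the error term of~\eqref{eq:squeeze}. For $e=\{u,v\}$, route $\lambda_e$ along the lines $y=y_u-\frac18$, $x=x_e-\frac18$, and $y=y_v-\frac18$, which miss all the open disks, and use the meridians with $\sin\theta=-1$. Its horizontal projection then has length $2x_e+|y_u-y_v|+\frac12<2m+n$. So one may take $\delta=\varepsilon\min_e c_e/(2m+n)$.
\end{remark}

\section{Costs in Space Information Flow}\label{sec:cost}

Moving the nodes of a scheme changes its cost and leaves its operation intact. The map $\pi$ moves the nodes of a surface scheme to $|G|$, but it may leave relays inside edges. The next lemma moves them on to vertices.

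\begin{lemma}[Rounding to vertices]\label{lem:round}
There is a random map $\sigma:|G|\to V$ that fixes $V$ and satisfies $\mathbb E\,d_G(\sigma(a),\sigma(b))\le d_G(a,b)$ for all $a,b\in|G|$.
\end{lemma}

\begin{proof}
Orient each edge and cut it at a uniformly random interior point. Send the points before the cut to the initial vertex and the others to the final vertex. Two points at arclength $s$ from each other on an edge $e$ are separated with probability $s/c_e$, and their images are then at distance at most $c_e$. Their expected distance is therefore at most $s$. For general $a$ and $b$, split a shortest path at its vertices and add these bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The same argument applies to routing and to coding. Given a scheme on $G$, put the node $v$ at $f(v)$. By~\eqref{eq:main}, a link along $e$ now has length at most $(1+\varepsilon)c_e$. This gives the upper bounds.

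Given a scheme for $f\mathcal D$ on $M$, move each node from its position $w$ to $\sigma(\pi(w))$. A terminal at $f(v)$ moves to $v$. By Lemma~\ref{lem:round} and $\Lip(\pi)\le1$, the expected cost measured by $d_G$ is at most the original cost. Fix an outcome of $\sigma$ for which the cost does not increase. Let each vertex perform the operations of the nodes placed there, and forward the data of each link along a shortest path of $G$. This is a scheme for $\mathcal D$ on $G$ of no greater cost, which gives the lower bounds. The statement about $\Adv$ follows by division.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For each finite connected simple graph with positive edge lengths and at least one edge, we built a surface of genus $m-n+1$ on which the least vertical length between two vertex locations is exactly their graph distance. The almost-isometric embedding and the two-sided maps of Liu, Li, and Li follow for every $\varepsilon>0$ by compressing this one surface horizontally. The compression brings different parts of the surface arbitrarily close together. The method therefore leaves open their question of which finite metrics can be approximated under prescribed bounds on reach or curvature.

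\end{document}
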